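# Contraction Rates of Truncated Matérn Gaussian Processes Detect Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression on a compact Riemannian manifold can use an intrinsic Matérn prior, its truncation to finitely many Laplace–Beltrami eigenfunctions, or the restriction of a Euclidean Matérn prior. Rosa, Borovitskiy, Terenin and Rousseau proved that all three posteriors contract at the same optimal rate in $L^2$, whatever the geometry. How far beyond $L^2$ does this agreement extend? We show that the intrinsic and extrinsic priors remain optimal in $L^p$ for every finite $p$. The truncated prior, at the truncation level which suffices in $L^2$, is suboptimal for every $p>2$ on every manifold of dimension at least two. Its rate equals, up to constants, the minimax rate times a norm of the spectral projector. We bound this norm below by a power whose exponent is read off from the curvature tensor. Combined with the recent three-dimensional Bochner–Riesz theorem, this shows that a three-dimensional torus admits a nearly minimax $L^3$ rate at this truncation level if and only if its metric is flat. Tapering the prior variances removes the loss without adding features.

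## 1 Introduction

Matérn Gaussian processes are a standard model for unknown functions on curved spaces. An *intrinsic* process is built from the Laplace–Beltrami operator, and an *extrinsic* one is restricted from an ambient Euclidean space. The intrinsic kernel is an infinite series, so implementations usually keep only its first $J$ terms.

Rosa et al. [16] compared these three models. With $n$ observations of a $\nu$-smooth function in dimension $d$, each attains the minimax $L^2$ rate, and $J\asymp n^{d/(2\nu+d)}$ terms are enough. They concluded that contraction rates do not see geometry in their setting, and turned to experiments on how the error is distributed over the manifold.

An uneven distribution of error can also be measured asymptotically, through $L^p$ norms. These describe prediction when some regions matter more than others, since $\|g\|_p^2$ is the supremum of $\int g^2q$ over weights with $\|q\|_{p/(p-2)}\le1$. We therefore ask for which $p$ the three theorems of [16] remain true.

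**Contributions.** The intrinsic and extrinsic theorems extend to all finite $p$, while the truncation theorem extends to no $p>2$ once $d\ge2$. We determine the truncated prior's rate up to constants in terms of a spectral projector, and find the sharp order of the number of features which guarantees optimality on every manifold. We then prove a lower bound involving curvature. It yields smooth metrics on one manifold, arbitrarily close to each other, whose contraction rates differ by a power of $n$.

## 2 Background

We observe $y_i=f_0(x_i)+\varepsilon_i$ for $i\le n$, with independent $\varepsilon_i\sim\mathrm N(0,\sigma_\varepsilon^2)$ and inputs on a compact manifold $\mathcal M$. Norms $\|\cdot\|_p$ refer to the volume measure $\mu$, normalized to have mass one. Let $P=\sqrt{-\Delta}$ have eigenvalues $0=\omega_1\le\omega_2\le\cdots$ and real orthonormal eigenfunctions $e_j$. Write $E_J$ for the orthogonal projector onto the span of $e_1,\dots,e_J$, and $\Lambda=\omega_J$. By Weyl's law, $\Lambda\asymp J^{1/d}$.

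Put $s=\nu+d/2$ and $v(t)=c_0(2\nu/\kappa^2+t^2)^{-s}$, with $c_0,\kappa>0$ fixed. The *intrinsic* and *truncated* priors are centered Gaussian with covariance operators $v(P)$ and $v(P)E_J$. The *extrinsic* prior is the restriction of a Euclidean Matérn process of smoothness $\nu$.

### 2.1 Posterior Contraction Rates

Define
$$
\mathcal R_{n,p}(f_0)=\Big(\mathbb E_{\mathbf x,\mathbf y}\,\mathbb E_{f\sim\Pi(\cdot\mid\mathbf x,\mathbf y)}\|f-f_0\|_p^2\Big)^{1/2},\qquad L=n^{\frac1{2\nu+d}},\qquad \epsilon_n=L^{-\nu}.
$$
For uniform inputs and matched smoothness, the results of [16] read as follows.

**Result 1** (Rosa et al. [16]). *Let $\nu>d/2$ and $f_0\in H^\nu\cap B^\nu_{\infty,\infty}$. Then $\mathcal R_{n,2}(f_0)\lesssim\epsilon_n$ for the intrinsic prior, the extrinsic prior, and the prior truncated at any $J_n\gtrsim L^d$. This rate is minimax optimal.*

### 2.2 Related Work

Result 1 builds on van der Vaart and van Zanten [25]. Rosa [15] has since removed the requirement that the smoothness exceed $d/2$, and Durastanti [5] has studied truncated priors on the sphere. These contraction results concern $L^2$. Stronger norms are treated for other priors by Giné and Nickl [7] and by Yang, Bhattacharya and Pati [26]. Our comparison of the posterior with a population estimator follows the approach of [2, 26]. Smooth spectral cutoffs are a familiar way of obtaining $L^p$ bounds on manifolds [3, 11].

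On the analytic side, Fefferman [6] showed that the ball multiplier is unbounded for $p\ne2$, and this transfers to manifolds [10]. Sogge [17, 18] proved the general upper bounds. Theorem 3(i)–(ii) below adapts these classical results to the norm we need.

The compression of curves near a submanifold goes back to Bourgain [1], Minicozzi and Sogge [12], and Sogge [19]. The result closest to our curvature bound is due to Dai, Gong, Guo and Zhang [4], building on [8]. For analytic metrics of nonconstant curvature, they show that an associated oscillatory integral operator violates the conjectured Euclidean estimate at some $p>2d/(d-1)$. Our bound has an explicit exponent. It applies to all smooth metrics, to bounded inputs, and to each sharp projector $E_J$, as the statistical problem requires. A recent preprint [27] finds obstructions for Riesz means on closed hyperbolic manifolds, where our curvature bound gives nothing new.

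## 3 Contraction Rates in $L^p$ on Compact Riemannian Manifolds

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$.

**Assumption 2.** The inputs are IID with law $\mu$, the variance $\sigma_\varepsilon^2>0$ is fixed and known, and $\nu>d/2$. The function $f_0$ lies in the unit ball $\mathcal F$ of $H^\nu\cap B^\nu_{\infty,\infty}$.

By Nash's theorem, Assumption 1 allows any smooth metric. Write $\mathcal R_{n,p}=\sup_{f_0\in\mathcal F}\mathcal R_{n,p}(f_0)$. Implicit constants never depend on $n$, $J$ or $f_0$.

### 3.1 Intrinsic, Extrinsic and Tapered Matérn Gaussian Processes

Fix a smooth even function $\Phi:\mathbb R\to[0,1]$ which equals one on $[-1,1]$ and is supported in $[-2,2]$.

**Definition 1** (Tapered prior). The *tapered* prior has covariance operator $v(P)\Phi(2P/\Lambda)$. It uses only the features $e_1,\dots,e_J$.

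**Theorem 1.** *Let $2\le p<\infty$. For the intrinsic prior, the extrinsic prior, and the tapered prior with $J_n\asymp L^d$, we have $\mathcal R_{n,p}\asymp\epsilon_n$.*

The proof, in Appendix B, shows that the posterior lies within $O(\epsilon_n)$ of a deterministic smoothing of $f_0$. Any loss must therefore come from the bias.

### 3.2 Truncated Matérn Gaussian Processes

Under truncation, the bias is governed by
$$
N_p(J)=\sup_{\|g\|_\infty\le1}\|E_Jg\|_p\ \ge1 .
$$

**Theorem 2.** *Let $2\le p<\infty$. For the prior truncated at $J_n\gtrsim L^d$,*
$$
\mathcal R_{n,p}\asymp\epsilon_n\Big(1+(L^d/J_n)^{1+3\nu/d}\,N_p(J_n)\Big).
$$
*In particular, $\mathcal R_{n,p}\asymp\epsilon_nN_p(J_n)$ when $J_n\asymp L^d$.*

Since $N_2(J)=1$, this recovers the truncated case of Result 1. For larger $p$, set
$$
\delta_0(p)=\frac{d-1}2-\frac dp,\qquad \delta_1(p)=\max\Big\{\delta_0(p),\ \frac{d-1}2\Big(\frac12-\frac1p\Big)\Big\}.
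$$
The two exponents agree when $p\ge p_c=2(d+1)/(d-1)$.

**Theorem 3.** *Let $2<p<\infty$.*

*(i) On every $\mathcal M$, we have $N_p(J)\to\infty$.*

*(ii) On every $\mathcal M$, we have $J^{\delta_0(p)/d}\lesssim N_p(J)\lesssim J^{\delta_1(p)/d}$.*

*(iii) The round sphere has an eigenbasis for which the upper bound is attained along a sequence $J^{(k)}\asymp k^d$.*

Substituting into Theorem 2 gives the limits of the truncation theorem.

**Corollary 4.** *Let $2<p<\infty$. If $J_n\asymp L^d$, then $\mathcal R_{n,p}/\epsilon_n\to\infty$ on every $\mathcal M$, and for $p\ge p_c$*
$$
\mathcal R_{n,p}\asymp n^{-\frac{\nu-\delta_0(p)}{2\nu+d}}.
$$
*The rate $\epsilon_n$ is restored on every $\mathcal M$ by taking*
$$
J_n\gtrsim n^{\frac d{2\nu+d}\cdot\frac{3\nu+d}{3\nu+d-\delta_1(p)}}.
$$
*No threshold of smaller order gives this guarantee, on any $\mathcal M$ if $p\ge p_c$, or on the sphere with the basis in (iii) if $p<p_c$.*

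For example, take any surface, $\nu=5/2$ and $p=6$. The extrinsic posterior contracts at rate $n^{-5/14}$, and the posterior truncated at $J_n\asymp L^2$ at rate $n^{-1/3}$.

### 3.3 Dependence on Curvature

Below $p_c$, the rate depends on the metric. For a unit tangent vector $\theta$, the Jacobi operator $\mathsf R_\theta=\mathsf R(\cdot,\theta)\theta$ is a symmetric operator on $\theta^\perp$. Its quadratic form gives the sectional curvatures of the planes containing $\theta$.

**Definition 2** (Curvature rank). Let $m$ be the largest rank of $\mathrm{pr}_U\,\mathsf R_\theta|_{U'}$, over all unit tangent vectors $\theta$ and all mutually orthogonal subspaces $U,U'\subset\theta^\perp$.

We have $m=0$ exactly when every $\mathsf R_\theta$ is scalar. For $d\ge3$, Schur's lemma makes this equivalent to constant sectional curvature. If some $\mathsf R_\theta$ has distinct eigenvalues, then taking sums and differences of pairs of eigenvectors gives $m=\lfloor(d-1)/2\rfloor$.

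**Theorem 5.** *Let $m\ge1$ and $2<p<\infty$. For every eigenbasis and every $J$,*
$$
N_p(J)\gtrsim J^{\delta_{\mathcal M}(p)/d},\qquad \delta_{\mathcal M}(p)=\frac15\Big(\frac{d+m-1}2-\frac{d+m}p\Big).
$$
*Hence truncation at $J_n\asymp L^d$ gives $\mathcal R_{n,p}\gtrsim\epsilon_nL^{\delta_{\mathcal M}(p)}$.*

The exponent $\delta_{\mathcal M}(p)$ exceeds $\max\{0,\delta_0(p)\}$ precisely when
$$
2+\frac2{d+m-1}<p<2+\frac8{4d-4-m}.
$$

The proof, in Appendix C, uses the fact that a sharp cutoff transports oscillations of frequency $\Lambda$ along geodesics. Geodesics which start along a small piece of a plane in normal coordinates stay within $\ell^3$ of that plane for a time $\ell$. Nonconstant curvature later separates them. Oscillations placed on the separated parts add up to a bounded function, whose projection accumulates near the plane. A wave can remain in a tube of length $\ell$ and width $(\ell/\Lambda)^{1/2}$, and equating this width with $\ell^3$ gives $\ell=\Lambda^{-1/5}$.

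**Corollary 6.** *Consider the truncated prior.*

*(i) Let $d\ge3$ and $p=2d/(d-1)$. If $\mathcal R_{n,p}\le\epsilon_nn^{o(1)}$ for some sequence $J_n\asymp L^d$, then $\mathcal M$ has constant sectional curvature.*

*(ii) Let $\mathcal M$ be diffeomorphic to the three-dimensional torus, and let $8/3<p<22/7$. There is a sequence $J_n\asymp L^3$ with*
$$
\mathcal R_{n,p}\le\epsilon_n\,L^{\max\{0,\,1-3/p\}+o(1)}
$$
*if and only if the metric is flat.*

The "if" direction of (ii) uses the preprint [13], whose main theorem is stated as Result 5 below. Nothing else in this paper depends on it.

### 3.4 Summary of Results

The three priors of [16] share a rate at $p=2$ and separate immediately above it. The loss comes from a deterministic bias, so it also affects the posterior mean. Along a subsequence, it occurs for a single fixed $f_0$ (Remark 8).

We do not claim that $\delta_{\mathcal M}$ is the exact exponent on a given curved manifold. Its effect is also numerically small: for $d=p=3$, the guaranteed loss is $L^{1/30}$. Our upper bounds are proved for uniform inputs and matched smoothness. This is a special case of the setting of [16], so the lower bounds limit any extension of their theorem.

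## 4 Conclusion

We determined the range of finite $L^p$ losses in which intrinsic, truncated and extrinsic Matérn processes contract at the same rate. The truncation theorem stops at $p=2$. Beyond it, the extrinsic prior can be polynomially better than the truncated intrinsic one, and the rate of the latter can distinguish flat from curved metrics. Theorem 1 gives an inexpensive remedy, which is to keep the same features and let their variances decrease smoothly to zero.

## References

1. J. Bourgain. $L^p$-estimates for oscillatory integrals in several variables. *Geom. Funct. Anal.*, 1991.
2. A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
3. T. Coulhon, G. Kerkyacharian and P. Petrushev. Heat kernel generated frames in the setting of Dirichlet spaces. *J. Fourier Anal. Appl.*, 2012.
4. S. Dai, L. Gong, S. Guo and R. Zhang. Oscillatory integral operators on manifolds and related Kakeya and Nikodym problems. arXiv:2310.20122.
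5. C. Durastanti. Spectral Bayesian regression on the sphere. arXiv:2601.20528.
6. C. Fefferman. The multiplier problem for the ball. *Ann. of Math.*, 1971.
7. E. Giné and R. Nickl. Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.*, 2011.
8. S. Guo, H. Wang and R. Zhang. A dichotomy for Hörmander-type oscillatory integral operators. *Invent. Math.*, 2024.
9. L. Hörmander. The spectral function of an elliptic operator. *Acta Math.*, 1968.
10. C. Kenig, R. Stanton and P. Tomas. Divergence of eigenfunction expansions. *J. Funct. Anal.*, 1982.
11. G. Kerkyacharian, R. Nickl and D. Picard. Concentration inequalities and confidence bands for needlet density estimators on compact homogeneous manifolds. *Probab. Theory Related Fields*, 2012.
12. W. Minicozzi and C. Sogge. Negative results for Nikodym maximal functions and related oscillatory integrals in curved space. *Math. Res. Lett.*, 1997.
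13. OpenAI. Bochner–Riesz multipliers in three dimensions. Preprint, github.com/openai/math, 2026.
14. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
15. P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.
16. P. Rosa, V. Borovitskiy, A. Terenin and J. Rousseau. Posterior contraction rates for Matérn Gaussian processes on Riemannian manifolds. *NeurIPS*, 2023.
17. C. Sogge. On the convergence of Riesz means on compact manifolds. *Ann. of Math.*, 1987.
18. C. Sogge. Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. *J. Funct. Anal.*, 1988.
19. C. Sogge. Concerning Nikodym-type sets in 3-dimensional curved spaces. *J. Amer. Math. Soc.*, 1999.
20. C. Sogge. *Hangzhou Lectures on Eigenfunctions of the Laplacian*. Princeton, 2014.
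21. C. Sogge. Localized $L^p$-estimates of eigenfunctions: a note on an article of Hezari and Rivière. *Adv. Math.*, 2016.
22. E. Stein. *Harmonic Analysis*. Princeton, 1993.
23. E. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, 1971.
24. M. Taylor. *Pseudodifferential Operators*. Princeton, 1981.
25. A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.*, 2011.
26. Y. Yang, A. Bhattacharya and D. Pati. Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
27. *Bochner–Riesz means and the Lusin conjecture on closed manifolds*. arXiv:2612.26928.

## A Preliminaries

### A.1 Function Spaces and Smooth Multipliers

As in [16], we use the norms
$$
\|f\|_{H^\nu}=\|(1+P^2)^{\nu/2}f\|_2,\qquad \|f\|_{B^\nu_{\infty,\infty}}=\|f\|_\infty+\sup_{k\ge0}2^{k\nu}\|f-\Phi(2^{-k}P)f\|_\infty .
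$$
The reproducing kernel Hilbert space of the extrinsic prior is norm-equivalent to $H^s$ [16, Appendix C].

**Result 2** ([3, Section 3]). *There is an integer $k_0$ such that $\|G(P/R)\|_{q\to q}\lesssim\|G\|_{C^{k_0}}$ for all smooth even $G$ supported in $[-2,2]$, all $R\ge1$, and all $1\le q\le\infty$.*

Let $\psi_0=\Phi$, and $\psi_k=\Phi(2^{-k}\cdot)-\Phi(2^{1-k}\cdot)$ for $k\ge1$. Say that a smooth even function $G$ has *envelope* $h$ if $|G^{(i)}|\lesssim_i2^{-ki}h(2^k)$ on the support of $\psi_k$, for all $i,k\ge0$. In this case
$$
\|G(P)\|_{q\to q}\lesssim\sum_kh(2^k),\qquad \sup_{f_0\in\mathcal F}\|G(P)f_0\|_\infty\lesssim\sum_k2^{-k\nu}h(2^k).\tag{1}
$$
To see this, apply Result 2 to each $G\psi_k$. For the second bound, note also that $\psi_k(P)$ annihilates $\Phi(2^{2-k}P)f_0$ when $k\ge2$.

We will mostly use the envelope $h_L(t)=\min\{1,(t/L)^{2s}\}$. Since $0<\nu<2s$, the second sum in (1) is then $O(\epsilon_n)$.

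### A.2 Spectral Projectors

**Result 3** ([18, 21]). *Let $Q_k=\mathbf 1_{[k,k+1)}(P)$. For $p\ge2$ and every geodesic ball $B$ of radius $r$,*
$$
\|Q_kf\|_p\lesssim(1+k)^{\delta_1(p)}\|f\|_2,\qquad \|Q_kf\|_{L^2(B)}\lesssim\Big(r+\frac1{1+k}\Big)^{1/2}\|f\|_2 .
$$

Fix a real even Schwartz function $\rho$ whose Fourier transform equals one on $[-t_0,t_0]$ and is supported in $[-2t_0,2t_0]$, where $2t_0$ is less than the injectivity radius. Set $I_\ell=\mathbf 1_{[-\Lambda,\Lambda]}*\ell\rho(\ell\,\cdot)$. For every $a>0$,
$$
|I_\ell(\omega)-\mathbf 1_{[0,\Lambda]}(\omega)|\lesssim_a(1+\ell|\omega-\Lambda|)^{-a},\qquad\omega\ge0.\tag{2}
$$
The Hadamard parametrix gives the following standard expansion.

**Result 4** ([9, 20]). *Uniformly for $r=\operatorname{dist}(x,y)$ in compact subsets of $(0,t_0)$, the kernel of $I_1(P)$ equals*
$$
b(x,y)\,\Lambda^{\frac{d-1}2}r^{-\frac{d+1}2}\cos\Big(\Lambda r-\frac{(d+1)\pi}4\Big)+O\big(\Lambda^{\frac{d-3}2}\big).
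$$
*Here $b$ is independent of $\Lambda$, and is smooth and positive on $\{r\le t_0\}$.*

**Result 5** ([13]). *For every $\alpha>0$, the Fourier multiplier $(1-|\xi|^2)_+^\alpha$ is bounded on $L^3(\mathbb R^3)$.*

## B Proofs of the Contraction Rates

Let $\lambda=\sigma_\varepsilon^2/n\asymp L^{-2s}$. For a prior with covariance operator $K$, put $S=K(K+\lambda)^{-1}$.

**Lemma 7.** *For each prior in Theorems 1 and 2, and uniformly over $f_0\in\mathcal F$,*
$$
\mathcal R_{n,p}(f_0)\asymp\epsilon_n+\|f_0-Sf_0\|_p .
$$

*Proof.* Let $(v_j,u_j)$ be the Mercer eigenpairs of $K$ with $v_j>0$, and let $\mathbb H$ be the prior's reproducing kernel Hilbert space. Define
$$
\varphi(x)=\Big(\sqrt{v_j/(v_j+\lambda)}\;u_j(x)\Big)_j .
$$
If $g=\langle c,\varphi\rangle$, then $\|c\|^2=\|g\|_2^2+\lambda\|g\|_{\mathbb H}^2$. For all four priors, $\|g\|_{H^s}\lesssim\|g\|_{\mathbb H}$. The Sobolev inequality $\|g\|_\infty^2\lesssim L^d(\|g\|_2^2+L^{-2s}\|g\|_{H^s}^2)$ therefore gives
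$$
\sup_x\|\varphi(x)\|^2\le N\quad\text{for some }N\asymp L^d .
$$
Note that $N/n\asymp\epsilon_n^2$. Because $\nu>d/2$, the ratio $N^2/n$ decays as a power of $n$.

The operator $S$ is uniformly bounded on $L^2$ and on $H^s$. In the extrinsic case, the latter holds because $S$ is a contraction on $\mathbb H$. Interpolation gives $\|Sf_0\|_\infty\lesssim\|Sf_0\|_{H^\nu}\lesssim1$.

Write $\varphi_i=\varphi(x_i)$ and
$$
\Sigma=\mathbb E\,\varphi_1\otimes\varphi_1=\operatorname{diag}\Big(\frac{v_j}{v_j+\lambda}\Big),\qquad Z=\Sigma-\frac1n\sum_i\varphi_i\otimes\varphi_i .
$$
The normal equations show that the posterior mean $\hat f$ has coefficients $(1-Z)^{-1}n^{-1}\sum_iy_i\varphi_i$. The function $Sf_0$ has coefficients $\mathbb E\,y_1\varphi_1$. Let $\xi$ be the centered average of the vectors $(y_i-Sf_0(x_i))\varphi_i$. Subtracting the coefficients gives $(1-Z)^{-1}\xi$, so
$$
\hat f(x)-Sf_0(x)=\langle\varphi(x),\xi\rangle+\langle Z\varphi(x),(1-Z)^{-1}\xi\rangle.\tag{3}
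$$
The posterior variance at $x$ is $\lambda\langle\varphi(x),(1-Z)^{-1}\varphi(x)\rangle$.

Write $[Y]_q=(\mathbb E\|Y\|^q)^{1/q}$ for $q\ge2$. Rosenthal's inequality in Hilbert spaces [14] bounds this norm, for a centered average of $n$ independent copies of $Y$, by a multiple of
$$
n^{-1/2}[Y]_2+n^{-1+1/q}[Y]_q .
$$
Applied in the Hilbert–Schmidt norm, it gives $[Z]_q\lesssim N/\sqrt n$ for every $q$. Hence $\mathbb P(\|Z\|>1/2)$ decays faster than any power of $n$. Since always $1-Z\ge1-\Sigma\gtrsim1/n$, all moments of $\|(1-Z)^{-1}\|$ are bounded.

The variable $\langle\varphi(x),\varphi_1\rangle$ is bounded by $N$ and has second moment at most $N$, so its $q$-norm is at most $N^{1-1/q}$. Three more applications of Rosenthal's inequality give
$$
[\xi]_q\lesssim\epsilon_n,\qquad[\langle\varphi(x),\xi\rangle]_q\lesssim\epsilon_n,\qquad[Z\varphi(x)]_q\lesssim N/\sqrt n\lesssim1 .
$$
By Hölder's inequality, (3) has $p$th moment $O(\epsilon_n^p)$, uniformly in $x$. The same holds for $f(x)-\hat f(x)$, which given the data is Gaussian with variance at most $\lambda N\|(1-Z)^{-1}\|$. Integrating over $x$ yields $\mathbb E\|f-Sf_0\|_p^p\lesssim\epsilon_n^p$, and therefore
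$$
\big|\mathcal R_{n,p}(f_0)-\|f_0-Sf_0\|_p\big|\lesssim\epsilon_n .
$$

It remains to show that $\mathcal R_{n,p}(f_0)\gtrsim\epsilon_n$. Since $(1-Z)^{-1}\ge1+Z$ and $\mathbb EZ=0$, the expected integrated posterior variance is at least $\lambda\operatorname{tr}\Sigma$. For each prior, a positive multiple of $L^d$ eigenvalues satisfy $v_j\gtrsim\lambda$. This follows from Weyl's law, together with the min–max principle in the extrinsic case. Thus $\mathcal R_{n,p}(f_0)^2\gtrsim\lambda L^d\asymp\epsilon_n^2$. ∎

**Proof of Theorem 1.** By Lemma 7, it suffices to bound the bias by $O(\epsilon_n)$.

For the intrinsic prior, $S=F(P)$ with $F=v/(v+\lambda)$. Differentiation shows that $1-F$ has envelope $h_L$, so (1) applies.

For the tapered prior, the bias multiplier is $(1+v(t)\Phi(2t/\Lambda)/\lambda)^{-1}$, with $\Lambda\asymp L$. It equals $1-F$ below $\Lambda/2$ and equals one above $\Lambda$. In between, its $i$th derivative is $O(L^{-i})$. It therefore also has envelope $h_L$.

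For the extrinsic prior we use the pseudodifferential calculus [24]. In tubular coordinates around $\mathcal M$, with tangential and normal frequencies $\eta$ and $\zeta$, the ambient covariance operator has principal symbol proportional to $(|\eta|^2+|\zeta|^2)^{-\nu-D/2}$ on $\mathcal M$. Restricting its kernel to $\mathcal M\times\mathcal M$ integrates the symbol over $\zeta\in\mathbb R^{D-d}$. Hence $K$ is pseudodifferential, with symbol $c|\eta|^{-2s}$ modulo order $-2s-1$, where $c>0$.

The operator $K$ is elliptic and self-adjoint, and it is injective because $\mathbb H$ is dense in $L^2$. Consequently
$$
K^{-1}=A_0+A_1,\qquad A_0=c^{-1}(1+P^2)^s,
$$
with $A_1$ pseudodifferential of order $2s-1$.

Let $S_0=(1+\lambda A_0)^{-1}$. The multiplier of $S_0-\Phi(P/L)$ has envelope $\min\{(t/L)^{2s},(L/t)^{2s}\}$, so $\|S_0\|_{p\to p}\lesssim1$. Operators of order zero are bounded on $L^p$, so (1) with envelope $h_L(t)/t$ gives
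$$
\|\lambda A_1S_0\|_{p\to p}\lesssim\|\lambda(1+P^2)^{s-1/2}S_0\|_{p\to p}\lesssim L^{-1}.
$$
Thus $S=S_0(1+\lambda A_1S_0)^{-1}$ is uniformly bounded on $L^p$ for large $n$. With $g=\Phi(P/L)f_0$, we have
$$
f_0-Sf_0=(1-S)(f_0-g)+\lambda SK^{-1}g .
$$
The $L^p$ norm of the right-hand side is $\lesssim\|f_0-g\|_p+\lambda\|A_0g\|_p$. Both terms come from multipliers with envelope $h_L$ applied to $f_0$, so both are $O(\epsilon_n)$. ∎

**Proof of Theorem 2.** Here $S=F(P)E_J$ and $\Lambda\gtrsim L$. Put $\Phi_-=\Phi(2\,\cdot/\Lambda)$ and $\Psi=\Phi(\cdot/\Lambda)-\Phi_-$. Then $E_J=\Phi_-(P)+E_J\Psi(P)$, so
$$
f_0-Sf_0=(1-F\Phi_-)(P)f_0-E_J(F\Psi)(P)f_0.\tag{4}
$$
The first multiplier has envelope $h_L$ and contributes $O(\epsilon_n)$. The function $\Psi$ is supported where $\Lambda/2\le|t|\le2\Lambda$, so (1) gives
$$
\|(F\Psi)(P)f_0\|_\infty\lesssim\beta_n,\qquad \beta_n=\Lambda^{-\nu}(L/\Lambda)^{2s}=\epsilon_n(L/\Lambda)^{3\nu+d}.
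$$
The bias is therefore $\lesssim\epsilon_n+\beta_nN_p(J)$.

Conversely, let $\|g\|_\infty\le1$ and take $f_0=c\,\beta_n(\Psi/F)(P)g$. On the support of $\Psi$, the $i$th derivative of $1/F$ is $O((\Lambda/L)^{2s}\Lambda^{-i})$. Result 2 gives $\|f_0\|_\infty\lesssim c\Lambda^{-\nu}$. Since $f_0$ has no frequencies above $2\Lambda$, it lies in $\mathcal F$ for a small constant $c$.

The last term of (4) now equals $c\beta_n(E_Jg-\Phi_-(P)g)$. Since $\|\Phi_-(P)g\|_\infty\lesssim1$ and $\beta_n\lesssim\epsilon_n$, the bias is at least $c\beta_n\|E_Jg\|_p-O(\epsilon_n)$. Take the supremum over $g$, and apply Lemma 7 and $\Lambda\asymp J^{1/d}$. ∎

**Remark 8.** The bias is linear in $f_0$. By Lemma 7 and the uniform boundedness principle, for any $a_n\to\infty$ there is a single $f_0\in\mathcal F$ with $\mathcal R_{n,p}(f_0)\ge\mathcal R_{n,p}/a_n$ for infinitely many $n$.

## C Lower Bounds for Spectral Projectors

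### C.1 A Compression Lemma

Let $\tau>0$ be small, let $(\tau\Lambda)^{-1}\le\ell\le1/2$, and set
$$
w=\Big(\frac{\ell}{\tau\Lambda}\Big)^{1/2}\le\ell,\qquad W=\frac w\ell\le1 .
$$
Given a unit-speed geodesic $\gamma$ with Fermi coordinates $(t,x')$, define its *near tube* and *far tube* by
$$
T'=\{0\le t\le\tau\ell,\ |x'|\le c_1\tau w\},\qquad T=\{2\tau\le t\le3\tau,\ |x'|\le c_1\tau W\}.
$$
The small constant $c_1$ depends only on $\mathcal M$ and is chosen below. The next lemma is a version of Fefferman's argument [6] which applies to each individual $E_J$.

**Lemma 9.** *There are $c,\tau_0>0$, depending only on $\mathcal M$, such that the following holds for $\tau\le\tau_0$ and $\Lambda\ge\Lambda_0(\tau)$. Suppose finitely many geodesics have all their near tubes inside a set $\Omega$, and no point lies in more than $B$ of their far tubes $T_i$. Then for $p\ge2$,*
$$
N_p(J)\ge\frac cB\Big(\ell\sum_i\mu(T_i)\Big)^{1/2}\mu(\Omega)^{\frac1p-\frac12}.
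$$

*Proof.* Constants in this proof are independent of $\tau$ unless indicated. Fix one geodesic $\gamma$, and let
$$
g(y)=e^{-i\Lambda\operatorname{dist}(\gamma(0),y)}\mathbf 1_T(y).
$$
We first show that
$$
\|E_Jg\|_{L^2(T')}^2\gtrsim\ell\,\mu(T).\tag{5}
$$

Take $x=(u,x')\in T'$ and $y=(t,y')\in T$. By the first variation formula, $\operatorname{dist}(x,y)-(t-u)$ vanishes to second order at $x'=y'=0$. After lengths are rescaled by $1/\tau$, its derivatives are bounded uniformly in $\tau$ and $\gamma$. Taylor's theorem gives
$$
\operatorname{dist}(x,y)=\operatorname{dist}(\gamma(0),y)-u+O\Big(\frac{|x'|^2+|x'||y'|}\tau+\frac{u|y'|^2}{\tau^2}\Big).
$$
Since $w^2\le wW=\ell W^2=(\tau\Lambda)^{-1}$, the error is $O(c_1^2/\Lambda)$. Choose $c_1$ so small that this error is at most $1/\Lambda$ and that $\partial_t\operatorname{dist}(x,y)\ge1/2$.

Now insert Result 4 into $I_1(P)g(x)$, and split the cosine into two exponentials. In the first integral, the phase stays within one radian of a value independent of $y$, so there is no cancellation. In the second, the phase has $t$-derivative of size at least $\Lambda$, and integration by parts gains a factor $O_\tau(\Lambda^{-1})$. The error term of Result 4 is smaller by the same factor. Thus, for $\Lambda\ge\Lambda_0(\tau)$,
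$$
|I_1(P)g(x)|\gtrsim\Lambda^{\frac{d-1}2}\tau^{-\frac{d+1}2}\mu(T),\qquad x\in T'.
$$
Since $\mu(T)\mu(T')\asymp\tau^{d+1}\ell\Lambda^{1-d}$, this gives
$$
\|I_1(P)g\|_{L^2(T')}\gtrsim(\ell\mu(T))^{1/2}.
$$

By (2), the operator $E_J-I_1(P)$ is diagonal with entries $O((1+|\omega_j-\Lambda|)^{-3})$. This remains true if $J$ splits an eigenspace. The tubes $T$ and $T'$ lie in balls of radii $4\tau$ and $2\tau\ell$, both at least $1/\Lambda$. Apply the second estimate of Result 3 on $T'$ and its adjoint on $T$. Using $\Lambda/(1+k)\le1+|k-\Lambda|$, we obtain
$$
\|(E_J-I_1(P))g\|_{L^2(T')}\lesssim\sum_{k\ge0}\frac{(\tau\cdot\tau\ell)^{1/2}}{(1+|k-\Lambda|)^2}\,\|g\|_2\lesssim\tau\,(\ell\mu(T))^{1/2}.
$$
Taking $\tau_0$ small proves (5).

Finally, form $G=\sum_i\pm g_i$ with independent uniform signs. Then $\|G\|_\infty\le B$, and
$$
\mathbb E\|E_JG\|_{L^2(\Omega)}^2=\sum_i\|E_Jg_i\|_{L^2(\Omega)}^2\gtrsim\ell\sum_i\mu(T_i).
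$$
Choose signs attaining at least the mean, pass to the real or imaginary part, and use $\|\cdot\|_{L^2(\Omega)}\le\mu(\Omega)^{1/2-1/p}\|\cdot\|_p$. ∎

### C.2 Bounds Valid on Every Manifold

**Proof of the lower bound in Theorem 3(ii).** Fix $\tau=\tau_0$. Use a single geodesic with $\ell=(\tau\Lambda)^{-1}$ and $\Omega=T'$. Then $\mu(T)\asymp1$ and $\mu(\Omega)\asymp\Lambda^{-d}$, so Lemma 9 gives $N_p(J)\gtrsim\Lambda^{\delta_0(p)}$. ∎

**Proof of Theorem 3(i).** Let $\eta>0$. Besicovitch's construction [22, Chapter X] provides finitely many rectangles of length one inside a fixed planar disc. Their areas sum to one and their union has area less than $\eta$. Their translates by two units, each in a specified lengthwise direction, are disjoint.

Multiply the rectangles by $[0,1]^{d-2}$ and dilate by $5\tau/4$. Using normal coordinates, place copies of this configuration in $\asymp\tau^{-d}$ disjoint balls. Let $\Omega$ be the union of the untranslated boxes, so that $\mu(\Omega)\lesssim\eta$.

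Take $\ell=1/2$. In the central half of each box's middle cross-section, choose a maximal $\tau W$-separated set. From each of its points, launch a geodesic in the specified direction. As $\tau\to0$, the rescaled geodesics converge to straight lines, in $C^1$ as functions of time and starting point.

Hence, for $\tau$ small depending on $\eta$ and all large $\Lambda$, the near tubes lie in their boxes and the far tubes lie in the disjoint translates. Moreover $B\lesssim1$ and $\sum_i\mu(T_i)\gtrsim1$, with constants independent of $\eta$ and $\tau$. Lemma 9 gives $\liminf_JN_p(J)\gtrsim\eta^{1/p-1/2}$, and $\eta$ is arbitrary. ∎

### C.3 The Curvature Bound

**Proof of Theorem 5.** By Definition 2, there are a point $o$, a unit vector $\theta_0\in T_o\mathcal M$, and orthogonal $m$-dimensional subspaces $U,U'\subset\theta_0^\perp$ such that $\mathrm{pr}_U\mathsf R_{\theta_0}:U'\to U$ is invertible. Let $V$ be the orthogonal complement of $U$ in $T_o\mathcal M$. It contains $\theta_0$ and $U'$.

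*The geodesics.* For small $z\in U$, identify the tangent space at $\exp_oz$ with $T_o\mathcal M$ by radial parallel transport. Let $X_z:T_o\mathcal M\to\mathcal M$ be the resulting exponential map at $\exp_oz$.

For small $a\in U'$ and unit $\theta\in V$, let $\gamma_{z,a,\theta}$ be the geodesic starting at $X_z(a)$ whose initial velocity is the parallel transport of $\theta$ along $u\mapsto X_z(ua)$. In normal coordinates it is
$$
\Gamma_z(t,a,\theta)=X_z^{-1}\gamma_{z,a,\theta}(t),\qquad\text{with }\Gamma_z(t,0,\theta)=t\theta .
$$

*Short times.* The Christoffel symbols in normal coordinates are $O(|x|)$. If $|a|,|t|\le\ell$, the initial velocity is therefore $\theta+O(\ell^2)$ and the acceleration is $O(\ell)$. Thus
$$
\Gamma_z(t,a,\theta)=a+t\theta+O(\ell^3),\qquad a+t\theta\in V.\tag{6}
$$

*Times of order $\tau$.* Varying the starting point in the direction $a$ produces the Jacobi field with initial value $a$ and initial derivative zero. In a parallel frame along $\gamma_{0,0,\theta_0}$, this field is $a-\frac{t^2}2\mathsf R_{\theta_0}a+O(t^3|a|)$. In the same frame, the differential of $\exp_o$ at $t\theta_0$ is $1-\frac{t^2}6\mathsf R_{\theta_0}+O(t^3)$. Therefore
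$$
\mathrm{pr}_U\,\partial_a\Gamma_0(t,0,\theta_0)=-\frac{t^2}3\,\mathrm{pr}_U\mathsf R_{\theta_0}|_{U'}+O(t^3).
$$
Fix $\tau\le\tau_0$ so small that this is invertible for $t\in[2\tau,3\tau]$. We also require the map $(z,x)\mapsto X_z(x)$ from $U\times V$ to $\mathcal M$ to be bi-Lipschitz for $|z|,|x|\le4\tau$, which is possible because its differential at zero is the identity. From now on, constants may depend on $\tau$.

The derivatives of $\Gamma_0$ in $t$ and $\theta$ at $a=0$ span $V$. So the map
$$
(z,t,a,\theta)\mapsto(z,\Gamma_z(t,a,\theta))
$$
has invertible differential along the segment $\{(0,t,0,\theta_0):2\tau\le t\le3\tau\}$. It is also injective on this segment, and hence is a diffeomorphism near it. It follows that, for some $c_2\in(0,\tau)$, the maps $\Gamma_z$ with $|z|\le c_2$ are uniformly bi-Lipschitz on
$$
\{2\tau\le t\le3\tau,\ |a|\le c_2,\ |\theta-\theta_0|\le c_2\}.
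$$

*The tubes.* We may assume that $\Lambda$ is large, since $N_p\ge1$. Set $\ell=\Lambda^{-1/5}$, so that $w\asymp\ell^3$ and $W\asymp\ell^2$. Use the geodesics whose parameters range over

- a maximal $\ell$-separated set of $z$ with $|z|\le c_2$,
- a maximal $W$-separated set of $a$ with $|a|\le\ell$,
- a maximal $W$-separated set of $\theta$ with $|\theta-\theta_0|\le c_2$.

Their number is $\asymp\ell^{-m}(\ell/W)^mW^{-(d-m-1)}=W^{1-d}$. Hence $\sum_i\mu(T_i)\asymp1$.

The far tubes have bounded overlap. Indeed, a far tube with parameter $z$ lies within $O(\ell)$ of $\{X_z(x):x\in V,\ |x|\le3\tau\}$, so a given point can belong to such tubes for only $O(1)$ values of $z$. For each of these values, the bi-Lipschitz property of $\Gamma_z$ determines $(a,\theta)$ up to $O(W)$. This leaves $O(1)$ choices.

By (6) and $w\asymp\ell^3$, all near tubes with parameter $z$ lie in
$$
X_z\big(\{x:|x|\le C\ell,\ |\mathrm{pr}_Ux|\le C\ell^3\}\big),
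$$
which has volume $O(\ell^{d-m}\ell^{3m})$. The union $\Omega$ of these sets over the $O(\ell^{-m})$ values of $z$ has volume $O(\ell^{d+m})$. Lemma 9 now gives
$$
N_p(J)\gtrsim\ell^{\frac12+(d+m)(\frac1p-\frac12)}=\Lambda^{\delta_{\mathcal M}(p)}.
$$
The bound on $\mathcal R_{n,p}$ follows from Theorem 2. ∎

## D Upper Bounds, Spheres and Tori

**Proof of the upper bound in Theorem 3(ii).** We follow the method of [17] and prove the stronger estimate
$$
\|E_J\|_{p\to p}\lesssim\Lambda^{\delta_1(p)}.\tag{7}
$$
First let $p\ge p_c$, and write $\delta=\delta_0(p)=\delta_1(p)>0$. With $\ell$ dyadic and $\ell_0\asymp1/\Lambda$, decompose
$$
E_J=I_{\ell_0}(P)+\sum_{\ell_0<\ell\le1}(I_\ell-I_{\ell/2})(P)+(E_J-I_1(P)).
$$
Assign the scales $\ell_0$ and $1$ to the first and last terms. By (2), a term of scale $\ell$ is diagonal with entries $O_a((1+\ell|\omega_j-\Lambda|)^{-a})$. Result 3 and the Cauchy–Schwarz inequality bound its $L^2\to L^p$ norm by $O(\Lambda^\delta\ell^{-1/2})$.

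Its kernel is supported within distance $O(\ell)$ of the diagonal. This is trivial for the last term, and follows from finite propagation speed for the others. Localizing to balls of radius $\ell$ and using Hölder's inequality bounds its $L^p\to L^p$ norm by a multiple of
$$
\ell^{d(1/2-1/p)}\Lambda^\delta\ell^{-1/2}=(\ell\Lambda)^\delta .
$$
Summing over $\ell$ proves (7) for $p\ge p_c$. Interpolation with $\|E_J\|_{2\to2}=1$ gives the remaining range. ∎

**Proof of Theorem 3(iii).** By (ii), we may assume $2<p<p_c$. Let $a_k$ be the $L^2$-normalization of $\operatorname{Re}(x_1+ix_2)^k$, and let $b_k$ be the normalized zonal harmonic of degree $k$ about the last coordinate axis. They are orthogonal, because $b_k$ is invariant under rotations of $(x_1,x_2)$. Their standard norm estimates [20] are
$$
\|a_k\|_p\asymp k^{\delta_1(p)},\qquad\|a_k\|_1\to0,\qquad\|b_k\|_p=o(k^{\delta_1(p)}),\qquad\|b_k\|_1\asymp1 .
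$$
Choose $e=(a_k+b_k)/\sqrt2$ as the first basis function of degree $k$, and let $J\asymp k^d$ be its index. Then
$$
\|E_J-E_{J-1}\|_{\infty\to p}=\|e\|_1\|e\|_p\gtrsim k^{\delta_1(p)}.
$$
At least one of $N_p(J)$ and $N_p(J-1)$ therefore has this order. ∎

**Proof of Corollary 6.** At $p=2d/(d-1)$ we have $\delta_{\mathcal M}(p)=m/(10d)$. Theorem 5 thus forces $m=0$, which proves (i).

For (ii), a metric of constant curvature on the torus is flat, by the theorems of Bonnet–Myers and Preissmann. A metric which is not flat therefore has $m=1$, and for $8/3<p<22/7$
$$
\delta_{\mathcal M}(p)=\frac3{10}-\frac4{5p}>\max\Big\{0,1-\frac3p\Big\}.
$$
Theorem 5 gives the "only if" direction.

Now let the torus be flat, and let $0<\alpha<1$. Result 5 and transference [23, Chapter VII] show that the operators $(1-P^2/u)_+^\alpha$ are bounded on $L^3(\mathcal M)$ uniformly in $u>0$.

The interval $[L^2,2L^2]$ contains $O(L^3)$ eigenvalues of $P^2$. It therefore has an eigenvalue-free subinterval $[u_0,u_0+b]$ with $b\gtrsim1/L$. Let $J_n\asymp L^3$ be the number of eigenvalues below $u_0$. Then $E_{J_n}=H(P^2)$, where $H$ is a smooth step from one to zero across this subinterval with $|H^{(i)}|\lesssim b^{-i}$.

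Fubini's theorem and the beta integral give
$$
H(t)=\int_t^\infty(u-t)^\alpha G(u)\,du,\qquad G(u)=\frac1{\mathrm B(1+\alpha,1-\alpha)}\int_u^\infty(r-u)^{-\alpha}H''(r)\,dr .
$$
The function $G$ vanishes above $u_0+b$. It satisfies $|G(u)|\lesssim(b+|u-u_0|)^{-1-\alpha}$, directly when $u\ge u_0-b$ and after one integration by parts otherwise. Hence
$$
\|E_{J_n}\|_{3\to3}\lesssim_\alpha\int_0^\infty u^\alpha|G(u)|\,du\lesssim_\alpha(L^2/b)^\alpha\lesssim L^{3\alpha}.
$$
Since $\alpha$ is arbitrary, this norm is $L^{o(1)}$, which settles $p\le3$. For $3<p<4$, interpolation with (7) at $p_c=4$ gives $N_p(J_n)\le L^{1-3/p+o(1)}$. Theorem 2 completes the proof. ∎
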